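# Ordered Weighted ℓ₁ Regression with Replicated Covariates: The Price of Underestimating the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Figueiredo and Nowak showed that exact copies among Gaussian covariates do not worsen their error bound for *ordered weighted ℓ₁* (OWL) regression, provided the residual tolerance makes the true signal feasible. We determine what copies cost when the tolerance $\varepsilon$ is below the noise level $\sigma$, a regime that includes interpolation. Suppose there are $n$ samples, the noise is independent of the design, and at least $r$ of the $p$ columns are distinct. Put $k=n(1-\varepsilon/\sigma)$. For signals that are small in $\ell_1$ norm, the best worst-case squared prediction error of a symmetric convex penalty has order

$$\sigma(\sigma-\varepsilon)\left(\frac1{\log(r/k)}-\frac1{\log(p/k)}\right).$$

This holds in a range of dimensions that includes $r=p/2$ with $p/n$ large and $k\ge4\log^6p$. A single replication pattern forces this error on every such penalty, and the SLOPE weights attain it on every pattern. It follows that the bound of Figueiredo and Nowak for the squared error constraint fails, for every weight vector, if the noise is bounded only in $\ell_1$.

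## 1 Introduction

The OWL norms include the LASSO penalty, OSCAR (Bondell and Reich, 2008) and SLOPE (Bogdan et al., 2015). Figueiredo and Nowak (2016), henceforth FN, proved that OWL with strictly decreasing weights gives identical covariates identical coefficients. They also proved an error bound that does not depend on how often each Gaussian covariate is repeated. Their argument requires the true signal to satisfy the residual constraint.

This paper asks whether replication remains free without that requirement. If the noise is underestimated, the estimator must fit part of it. With independent covariates, a suitable penalty does so almost harmlessly, by spreading the noise over many coefficients. But a symmetric penalty cannot distinguish many covariates from many copies of one. We measure the resulting loss, and make the following contributions.

a) We construct a replication pattern, with group sizes resembling Zipf's law, that imposes the same lower bound on all symmetric convex penalties. The penalty may be chosen with full knowledge of the pattern.

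b) We prove a matching upper bound for OWL with SLOPE weights, valid for all patterns when the signal is small in $\ell_1$ norm. If half the columns are guaranteed to be distinct, it improves on the LASSO and on every OSCAR penalty by a logarithmic factor. Thus the $\ell_1$ norm is not minimax, even though its predictions are unaffected by replication.

### Notation

The $i$-th largest entry of $x$ is $x_{[i]}$, and $x_\downarrow$ is the sorted vector. An unmarked norm is Euclidean. The letters $c$ and $K$ denote positive absolute constants that may change between occurrences. The constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ are also absolute. For $0<u\le1$, define $Q(u)$ by $\mathbb P(|\mathcal N(0,1)|>Q(u))=u$, and set $Q(u)=0$ for $u>1$.

### 1.1 Model and Problem Formulation

For weights $w_1\ge\dots\ge w_p\ge0$ with $w_1>0$, the OWL norm is $\Omega_w(x)=\sum_iw_i|x|_{[i]}$. More generally, a *symmetric penalty* is a convex function $R:\mathbb R^p\to\mathbb R$ that is invariant under permutations and sign changes and satisfies $R(x)>R(0)=0$ for $x\ne0$. The elastic net and all $\ell_q$ norms are examples.

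A *replication matrix* $C\in\{0,1\}^{d\times p}$ has exactly one 1 in each column and no zero row. Its rows partition the coordinates into $d$ groups. The design is $A=BC$, where $B\in\mathbb R^{n\times d}$ has i.i.d. $\mathcal N(0,1)$ entries. For integers $n\le r<p$, let $\mathcal C_r$ be the set of replication matrices with $d\ge r$.

We observe $y=Ax^\star+\nu$ and put $\sigma=\|\nu\|/\sqrt n$. The vector $\nu$ is fixed; random noise independent of $B$ is covered by conditioning. The estimate $\widehat x$ is any solution of

$$\min_x R(x)\quad\text{s.t.}\quad\tfrac1n\|Ax-y\|^2\le\varepsilon^2,\qquad 0\le\varepsilon<\sigma,\tag{1}$$

where $R$ does not depend on $B$. As in FN's Theorem 3.1, the error is measured by $\|C(\widehat x-x^\star)\|$, the root mean square prediction error on a fresh row. Define

$$k=n\Big(1-\frac\varepsilon\sigma\Big),\qquad \ell=\log\frac rk,\qquad\theta=\log\frac pr,\qquad\eta=\frac1\ell-\frac1{\ell+\theta}.$$

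Our main results assume, for a sufficiently large absolute constant $\ell_0$, that

$$\ell\ge\ell_0,\qquad\eta\ge\ell^{-3},\qquad k\eta^2\ge\log^2p.\tag{2}$$

For $r=p/2$, this holds whenever $p/n$ is large and $k\ge4\log^6p$. We often use that $\eta\le\min\{1/\ell,\theta/\ell^2\}$ and, under (2), that $\ell\le\log p$.

### 1.2 Main Result and Related Work

The relevant weights are the Benjamini–Hochberg weights of SLOPE at level $r/p$:

$$w_i=Q\Big(\frac rp\cdot\frac ip\Big),\qquad i=1,\dots,p.\tag{3}$$

**Theorem 1.1.** *Assume (2). Each of the following bounds holds with probability at least $1-Ke^{-ck\eta}$.*

*(i) There is $C\in\mathcal C_r$ such that, for $x^\star=0$ and any given symmetric penalty,*
$$\|C(\widehat x-x^\star)\|^2\gtrsim\sigma(\sigma-\varepsilon)\,\eta.$$

*(ii) Let $R=\Omega_w$ with weights (3). For any given $C\in\mathcal C_r$ and $x^\star$ with $\|Cx^\star\|_1\le(\sigma-\varepsilon)\eta\sqrt{n/\log p}$,*
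$$\|C(\widehat x-x^\star)\|^2\lesssim\sigma(\sigma-\varepsilon)\,\eta.$$

Part (i) is proved in Section 2. Part (ii) is proved in Section 3, where arbitrary signals are allowed at the cost of additional terms. For interpolation of pure noise ($\varepsilon=0$, $x^\star=0$) under (2), with $r=p/2$, our results give the following squared errors.

| Design | Penalty | Squared error |
|---|---|---|
| No replication | Best symmetric penalty | $\asymp\sigma^2n/p$ |
| Worst case in $\mathcal C_{p/2}$ | Best symmetric penalty | $\asymp\sigma^2/\log^2(p/n)$ |
| No replication | LASSO or any OSCAR | $\gtrsim\sigma^2/\log(p/n)$ |

An OWL norm attains the rate in each of the first two rows.

The closest earlier results concern minimum norm interpolation with independent covariates. For the $\ell_1$ norm, Wojtaszczyk (2010) proved stability under unknown noise. Wang, Donhauser and Yang (2022) found the sharp squared error $\sigma^2/\log(p/n)$, following lower bounds of Muthukumar et al. (2020) and Chatterji and Long (2022). Donhauser et al. (2022) obtained polynomial rates for $\ell_q$ norms with $q$ slightly above 1. Theorem 1.1(i) shows that no symmetric penalty retains such rates when a constant fraction of the columns may be copies. Part (ii) improves on the $\ell_1$ rate in that same setting.

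Koehler et al. (2021) gave upper bounds for general norms and Gaussian covariances. Recent work on non-Euclidean interpolation includes Kur and Bizeul (2026), Kur and Pathak (2026), Barzilai and Shamir (2026), and Adamczak et al. (2026). Celentano and Montanari (2022) proved a different barrier for symmetric convex penalties, with i.i.d. designs and $n$ proportional to $p$. We know of no earlier result that optimizes over penalties under replication.

Several ideas are borrowed. The passage to an auxiliary Gaussian problem follows Koehler et al. and Wang et al. The comparison of SLOPE weights with Gaussian order statistics is central to Su and Candès (2016) and Bellec et al. (2018). For the Euclidean penalty, group sizes act as covariance eigenvalues, and Bartlett et al. (2020) identified the special role of spectra close to $1/j$. The new steps are the merging argument of Section 2.3 and the dilation argument of Section 3.2.

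## 2 Lower Bounds

### 2.1 All Symmetric Penalties

Assume (2) and let $\kappa=\eta\ell/16\le1/16$. Define

$$N_0=r,\qquad N_1=\lceil\kappa r\rceil,\qquad N_{b+1}=\lceil(1+\kappa)N_b/2\rceil\quad(b\ge1),$$

and stop at the first $J\ge1$ with $N_J\le k\eta/\ell$. Class 0 consists of $r$ groups of size one. For $1\le b\le J$, class $b$ consists of $N_b$ groups of size $2^{b-1}$. Any remaining columns form one further group, which is class $J+1$.

**Theorem 2.1.** *Under (2), this construction defines a matrix $C\in\mathcal C_r$. Let $x^\star=0$ and let $R$ be a symmetric penalty. With probability at least $1-Ke^{-ck\eta}$, every solution of (1) satisfies $\|C\widehat x\|^2\ge\sigma(\sigma-\varepsilon)\eta/16000$.*

Each class $b+1\ge2$ has slightly more columns than class $b$. Moving the coefficients up by one class therefore gives them a larger pool of covariates to choose from, at no cost in penalty. This improves the fit, so the estimator is pushed towards fewer and larger groups.

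**Corollary 2.1.** *Let $n$ be large, $p=2n^2$, $\varepsilon>0$, $x^\star=0$ and $\nu=(n\varepsilon,0,\dots,0)^T$, so that $\|\nu\|_1/n=\varepsilon$. There is $C\in\mathcal C_{p/2}$ for which every OWL norm gives $\mathbb E\|C\widehat x\|\gtrsim\varepsilon\sqrt n/\log n$.*

Indeed, here $\sigma=\varepsilon\sqrt n$, $k=n-\sqrt n$ and $\eta\asymp\log^{-2}n$.

As printed, FN's Theorem 3.1 covers both the squared and the absolute error constraint under the assumption $\|\nu\|_1/n\le\varepsilon$. It would bound this expectation by $\sqrt{8\pi}\,\varepsilon$, so the squared error statement is false as it stands, whatever the weights. The issue disappears if one assumes $\|\nu\|^2/n\le\varepsilon^2$, which makes $x^\star$ feasible. It does not arise for the absolute error constraint.

### 2.2 OSCAR and LASSO

Linear weights obey a lower bound even without replication.

**Theorem 2.2.** *Let $C=I$, $x^\star=0$ and $R=\Omega_w$, where $w_i=\lambda_1+\lambda_2(p-i)$ with $\lambda_1,\lambda_2\ge0$ not both zero. Suppose $p\ge Kn$ and $k\ge K\log^2p$. With probability at least $1-Ke^{-ck/\log(p/k)}$, every solution of (1) satisfies*
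$$\|\widehat x\|^2\gtrsim\frac{\sigma(\sigma-\varepsilon)}{\log(p/k)}.$$

### 2.3 Proofs of Theorems 2.1 and 2.2

In all proofs we rescale so that $\sigma=\sqrt n$. Then $\|\nu\|=n$, $\varepsilon\sqrt n=n-k$ and $\sigma(\sigma-\varepsilon)=k$.

By convexity and symmetry, $R$ does not increase when a coordinate is shrunk in magnitude or a block of coordinates is replaced by its average. The second fact is the Pigou–Dalton principle used by FN. For $z\in\mathbb R^d$, let $x(z)\in\mathbb R^p$ divide each $z_l$ equally among the coordinates of group $l$, and put $\widetilde R(z)=R(x(z))$. Then $\widetilde R(Cx)\le R(x)$. Hence, writing $z^\star=Cx^\star$, the vector $\widehat z=C\widehat x$ minimizes $\widetilde R$ over $z^\star+\mathcal F$, where

$$\mathcal F=\{e\in\mathbb R^d:\|Be-\nu\|\le n-k\}.$$

The function $\widetilde R$ is invariant under sign changes and under permutations of groups of equal size.

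We need three standard tools, which are proved in Appendix A. Let $H(\alpha)=Q(e^{-\alpha})$, let $\Lambda$ be its inverse on $[0,\infty)$, and let $h=\Lambda'$.

**Lemma 2.1.** *We have $h(v)\ge v$ and $0<h'<1$. The function $H$ is 2-Lipschitz, and $H(\alpha)^2\ge\alpha$ for large $\alpha$. For $\alpha>0$ and $\tau\ge0$,*
$$H(\alpha)^2\le2\alpha,\qquad(1+\tau/\alpha)H(\alpha)^2\le H(\alpha+\tau)^2\le H(\alpha)^2+2\tau.\tag{4}$$
*For $0<u\le1$ and every positive integer $N$,*
$$\sum_{1\le j\le uN}Q(j/N)^2\le2Nu\log(e/u).\tag{5}$$

**Lemma 2.2.** *Split the coordinates of $g\sim\mathcal N(0,I_d)$ into $T$ classes of sizes $N_b$. Let $g^\sharp$ be $|g|$ sorted decreasingly within each class. Define the quantile vector $\gamma_{b,j}=Q(j/N_b)$ and put $X=\|g^\sharp-\gamma\|$. Then $\mathbb EX\lesssim\sqrt{T\log(ed)}$ and $\mathbb P(X>\mathbb EX+t)\le e^{-t^2/2}$.*

Now take independent $g\sim\mathcal N(0,I_d)$ and $g'\sim\mathcal N(0,I_n)$, and define

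$$f(\rho)=\|\rho g'-\nu\|-n,\qquad\mathcal F'=\{e:\langle g,e\rangle\ge k+f(\|e\|)\}.$$

**Lemma 2.3.** *If $\mathcal T\subset\mathbb R^d$ is compact, then $\mathbb P(\mathcal T\cap\mathcal F\ne\emptyset)\le2\,\mathbb P(\mathcal T\cap\mathcal F'\ne\emptyset)$. If $\mathcal T$ is also convex, then $\mathbb P(\mathcal T\cap\mathcal F=\emptyset)\le2\,\mathbb P(\mathcal T\cap\mathcal F'=\emptyset)$.*

*Moreover, for $0<t\le\sqrt n$ there is an event $\mathcal E_t$, of probability at least $1-4e^{-ct^2}$, on which*
$$-t\rho\le f(\rho)\le\rho^2+t\rho\quad(\rho\ge0),\qquad f(\rho)\ge\tfrac1{10}\min\{\rho^2,\rho\sqrt n\}\quad(\rho\ge8t).\tag{6}$$

The lower bounds follow from growth of the width

$$W(a,\rho)=\mathbb E\max\{\langle g,z\rangle:\widetilde R(z)\le a,\ \|z\|\le\rho\}.$$

**Lemma 2.4.** *Let $x^\star=0$, $64k/d\le\delta\le1$ and $\rho^2=\delta k/16$. Suppose that*
$$W(a,2\rho)\ge W(a,\rho)+\delta k\quad\text{whenever}\quad k/2\le W(a,\rho)\le k.\tag{7}$$
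*Then, with probability at least $1-Ke^{-c\delta k}$, every solution has $\|\widehat z\|>\rho$.*

*Proof.* The function $a\mapsto W(a,\rho)$ is concave. It is continuous at 0, because the sublevel sets of $\widetilde R$ shrink to the origin. It increases from 0 to $\rho\,\mathbb E\|g\|\ge\rho\sqrt d/2\ge k$. We may therefore choose $a$ with $W(a,\rho)=k-8\rho^2$, and then (7) gives $W(a,2\rho)\ge k+8\rho^2$.

By Gaussian concentration, with probability at least $1-2e^{-\rho^2/2}$ the maximum defining $W(a,\rho)$ is at most $k-7\rho^2$ and the maximum defining $W(a,2\rho)$ is at least $k+6\rho^2$. If $\mathcal E_\rho$ also occurs, (6) shows that $\{\widetilde R\le a,\|z\|\le\rho\}$ misses $\mathcal F'$, while $\{\widetilde R\le a,\|z\|\le2\rho\}$ meets it.

Lemma 2.3 transfers both statements to $\mathcal F$. The second gives $\widetilde R(\widehat z)\le a$, and the first then gives $\|\widehat z\|>\rho$. □

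*Proof.* (of Theorem 2.1) We first check the construction. For $1\le b<J$ we have $\kappa N_b\ge k\eta^2/16\ge2$. Hence

$$N_{b+1}\le(1+2\kappa)N_b/2\le\tfrac9{16}N_b.$$

Similarly $N_1\le2\kappa r$. Since $\log(r\ell/(k\eta))\le2\ell$, it follows that $J\le8\ell$ and $d\le2r$. Classes $0,\dots,J$ use at most

$$r+2\kappa r\sum_{b=1}^J(1+2\kappa)^{b-1}=r(1+2\kappa)^J\le re^{\eta\ell^2}\le p$$

columns, as required.

We apply Lemma 2.4 with $\delta=\eta/1000$. The condition $\delta\ge64k/d$ follows from $\eta\ge\ell^{-3}$ and $k/d\le e^{-\ell}$. Fix $a$ with $k/2\le W(a,\rho)\le k$.

Let $\gamma$ be the quantile vector for the classes above. Let $\gamma'$ be the quantile vector obtained when classes 0 and 1, which both consist of singletons, are pooled. By invariance and Lemma 2.2, replacing $g$ by either vector changes $W(a,\rho)$ and $W(a,2\rho)$ by $O(\rho\sqrt{\ell\log p})$. This is $O(\rho\sqrt{k\eta/\ell})$, because $\ell\log p\le k\eta^2\le k\eta/\ell$.

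Let $z\ge0$ maximize $\langle\gamma,z\rangle$ subject to $\widetilde R(z)\le a$ and $\|z\|\le\rho$. Construct $z'$ as follows. Put $z_{0,1},\dots,z_{0,r}$ in the first $r$ positions of the pooled class. For $1\le b<J$, set

$$z'_{b+1,j}=z_{b,2j-1}+z_{b,2j},$$

reading missing entries as zero. Set all other entries of $z'$ to zero.

The vector $x(z')$ arises from $x(z)$ by zeroing classes $J$ and $J+1$, permuting coordinates, and averaging blocks. Thus $\widetilde R(z')\le a$. Also $\|z'\|\le\sqrt2\,\rho$.

For $0\le b<J$, the coefficient of $z_{b,j}$ in $\langle\gamma',z'\rangle$ is at least

$$Q\Big(\frac{j+1}{(1+\kappa)N_b}\Big)\ge Q\Big(\frac j{(1+\kappa)N_b}\Big)-\frac2j.$$

The quantile on the right is always at least $\gamma_{b,j}$. If $j\ge e^{-2\ell}N_b$, then by (4) it is at least

$$\gamma_{b,j}\sqrt{1+\frac{\log(1+\kappa)}{2\ell}}\ge\Big(1+\frac\eta{200}\Big)\gamma_{b,j}.$$

The remaining terms are controlled by (5) and the Cauchy–Schwarz inequality:

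- The entries with $j<e^{-2\ell}N_b$ satisfy $\sum\gamma_{b,j}^2\le4r(1+2\ell)e^{-2\ell}\le k$. They contribute at most $\rho\sqrt k\le k/4$ to $\langle\gamma,z\rangle$.
- The zeroed classes contribute at most $\rho\sqrt{2N_J}\le\rho\sqrt{2k\eta/\ell}$, since the quantile of class $J+1$ is $Q(1)=0$.
- The corrections $2/j$ cost $O(\rho\sqrt J)$ in total.

Combining these estimates,

$$W(a,2\rho)-W(a,\rho)\ge\frac\eta{200}\Big(\frac k2-\frac k4\Big)-O\big(\rho\sqrt{k\eta/\ell}\big)\ge k\eta\Big(\frac1{800}-O(\ell^{-1/2})\Big).$$

For large $\ell_0$, this is at least $\delta k$. Lemma 2.4 completes the proof. □

*Proof.* (of Theorem 2.2) Normalize $w_1=1$. Then $\lambda_2\le1/(p-1)$, and $\frac12\|z\|_1\le\Omega_w(z)\le\|z\|_1$ by Chebyshev's sum inequality. Put $L=\log(p/k)$, $\gamma_j=Q(j/p)$, $\delta=1/(50L)$ and $\rho^2=\delta k/16$.

Fix $a$ as in (7). Let $z$ be a nonnegative, nonincreasing maximizer of $\langle\gamma,z\rangle$ subject to $\Omega_w(z)\le a$ and $\|z\|\le\rho$. Lemma 2.2 gives $k/3\le\langle\gamma,z\rangle\le2k$.

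Let $j_1=\lceil k^2/\rho^2\rceil\le pe^{-L/2}$. Comparing $z$ with the vector having $j_1$ leading entries equal to $\min\{a/j_1,\rho/\sqrt{j_1}\}$ gives $\sqrt{L/2}\,\min\{a,k\}\le2k$. Hence $\|z\|_1\le2a\lesssim k/\sqrt L$.

Let $j_2=2\lceil p/L^2\rceil$. Form $z'$ by moving each $z_j$ with $j\le j_2$ to position $\lceil j/2\rceil$, adding entries that meet, and leaving later entries in place. Then $\|z'\|\le\sqrt2\rho$. No entry advances by more than $j_2$ ranks, so

$$\Omega_w(z')\le a+\lambda_2j_2\|z\|_1\le a(1+O(L^{-2})).$$

No entry's quantile decreases. As in the preceding proof, for $pe^{-2L}\le j\le j_2$ the new quantile is at least $(1+\frac1{10L})\gamma_j-2/j$. The indices outside this range contribute at most $\rho\sqrt k+2aQ(L^{-2})\le k/12$ to $\langle\gamma,z\rangle$. After rescaling $z'$ to have penalty at most $a$, we obtain

$$W(a,2\rho)-W(a,\rho)\ge\frac k{40L}-O\Big(\frac k{L^2}+\rho\sqrt{\log p}\Big)\ge\delta k.$$

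Since also $\delta\ge64k/p$, Lemma 2.4 applies. □

## 3 OWL Upper Bounds

### 3.1 Error Bounds for SLOPE Weights

The following theorem contains Theorem 1.1(ii).

**Theorem 3.1.** *Assume (2), and let $R=\Omega_w$ with weights (3). Fix $C\in\mathcal C_r$ and $x^\star\in\mathbb R^p$, and put $\xi=\|Cx^\star\|_1\sqrt{(\log p)/n}$. With probability at least $1-Ke^{-ck\eta}$, every solution of (1) satisfies*
$$\|C(\widehat x-x^\star)\|^2\lesssim\sigma(\sigma-\varepsilon)\,\eta+\sigma\xi+\xi^2.$$

If $s$ groups are active, then $\xi\le\|Cx^\star\|\sqrt{s(\log p)/n}$, whatever their sizes. The weights depend only on $p$ and $r$. They are strictly decreasing, so FN's clustering result applies as well.

Without replication, the choice $r=p$ in (3) gives a much smaller error.

**Theorem 3.2.** *Let $C=I$ and $R=\Omega_w$ with $w_i=Q(i/p)$. Let $x^\star$ be $s$-sparse, with $1\le s\le p$, and suppose $p\ge Kn$ and $s\log(ep/s)\le n/K$. With probability at least $1-Ke^{-cs\log(ep/s)}$, every solution of (1) satisfies*
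$$\|\widehat x-x^\star\|^2\lesssim\sigma^2\,\frac{s\log(ep/s)}n+(\sigma-\varepsilon)^2\,\frac np.$$

The second term cannot be improved. When $x^\star=0$, every feasible point has norm at least $(\sigma-\varepsilon)\sqrt n/\|A\|$. Since all singular values of $A$ have order $\sqrt p$ with high probability, the Euclidean penalty attains this order, which gives the first row of the table in Section 1.2. The statement after that table needs one restriction: for the first row, Theorem 3.2 establishes attainment by an OWL norm only when $p\log p\lesssim n^2$. For larger $p$ it leaves an additive term $\sigma^2(\log p)/n$.

Theorem 3.2 can also be applied after deleting duplicate columns, in the spirit of the cluster representatives of Bühlmann et al. (2013). The loss in Theorem 2.1 is therefore specific to symmetric penalization of the given columns.

### 3.2 Proofs of Theorems 3.1 and 3.2

**Lemma 3.1.** *Let $\widetilde R$ be a norm, and fix $a>0$, $\zeta\ge0$ and $0<t\le\sqrt n/20$. Suppose that, outside an event of probability $\pi$:*

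*(a) some $e\in\mathcal F'$ has $\widetilde R(e)\le a$;*

*(b) every $e$ in $\mathcal T=\{e:\widetilde R(z^\star+e)\le\widetilde R(z^\star)+a\}$ satisfies $\langle g,e\rangle\le k+\zeta+t^2+t\|e\|$.*

*Then $\|\widehat z-z^\star\|^2\lesssim t^2+\zeta+\zeta^2/n$ with probability at least $1-4\pi-8e^{-ct^2}$.*

*Proof.* By (a) and Lemma 2.3, with probability at least $1-2\pi$ the set $\mathcal F$ contains a point with $\widetilde R\le a$. In that case $\widehat z-z^\star\in\mathcal T$.

Suppose (b) and $\mathcal E_t$ hold, and let $e\in\mathcal T\cap\mathcal F'$ have norm $\rho\ge20t$. Then $t\rho\le\frac1{20}\min\{\rho^2,\rho\sqrt n\}$, so (6) gives

$$\min\{\rho^2,\rho\sqrt n\}\le20(\zeta+t^2).$$

Thus $\mathcal F'$ misses the compact set $\mathcal T\cap\{\|e\|^2\ge K(t^2+\zeta+\zeta^2/n)\}$. Apply Lemma 2.3 to this set. □

Now assume the hypotheses of Theorem 3.1 and put $D=\sqrt{k\eta}$. Classify the groups by the interval $[(1+\eta)^b,(1+\eta)^{b+1})$ that contains their size. There are $O(\eta^{-1}\log p)$ nonempty classes. Let $N_b$ be the number of groups in class $b$, let $\mu_b$ be their smallest size, and let $\gamma$ be the quantile vector. Lemma 2.2 and (2) give $\mathbb EX\lesssim D$.

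The *lift* of $z\in\mathbb R^d$ is the vector in $\mathbb R^p$ that has $\mu_b$ copies of each $z_{b,j}/\mu_b$ and is padded with zeros. Let $\|z\|_\circ$ be the OWL norm of the lift. This norm is invariant under sign changes and permutations within classes. Averaging and monotonicity give

$$\widetilde R(z)\le\|z\|_\circ\le(1+\eta)\widetilde R(z).\tag{8}$$

The main step is the following deterministic lemma.

**Lemma 3.2.** *There is $\lambda\in(0,1)$ such that*
$$\langle\gamma,e\rangle\le\lambda\|e\|_\circ+D\|e\|\quad\text{for all }e,\tag{9}$$
*and there is $z^\circ$ such that*
$$\langle\gamma,z^\circ\rangle=k,\qquad\|z^\circ\|\le2D,\qquad\lambda\|z^\circ\|_\circ\le k+O(D^2).\tag{10}$$

*Proof.* **Step 1: choice of $\lambda$.** Let $\widetilde\gamma\in\mathbb R^p$ repeat each $\gamma_{b,j}$ exactly $\mu_b$ times, padded with zeros. For $u<1$, at most $\sum_b\mu_bN_bu\le pu$ of its entries are at least $Q(u)$. Hence

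$$\widetilde\gamma_{[i]}\le Q(i/p)\le w_i.\tag{11}$$

In particular, $\gamma$ lies in the dual unit ball $\mathcal B$ of $\|\cdot\|_\circ$.

Apply Lemma 2.2 to the present classes and also to a single class. Since sorting is a contraction, we get $\|\gamma_\downarrow-(Q(j/d))_j\|\lesssim D$.

Let $j_0=\lceil k/\eta\rceil\le re^{-\ell/2}$, and let $e_0$ be the indicator of the $j_0$ largest entries of $\gamma$. For $j\le j_0$, Lemma 2.1 gives $Q(j/r)^2\ge\ell/2$ and

$$w_j^2=H\big(\log(r/j)+2\theta\big)^2\le(1+8\theta/\ell)\,Q(j/r)^2.$$

Put $\Sigma=\sum_{j\le j_0}Q(j/r)$. Using $d\ge r$ and $D\|e_0\|\le\eta j_0$, we obtain

$$\langle\gamma,e_0\rangle\ge(1-O(\eta))\Sigma,\qquad\|e_0\|_\circ\le\sum_{j\le j_0}w_j\le\Sigma\sqrt{1+8\theta/\ell}.$$

The first inequality implies $\|\gamma\|>D$. So there is $\lambda\in(0,1)$ with $\operatorname{dist}(\gamma,\lambda\mathcal B)=D$, and this gives (9). Substituting $e_0$ in (9) yields $\lambda^{-2}\le(1+O(\eta))(1+8\theta/\ell)$. Therefore, for an absolute constant $K_1\ge1$,

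$$\lambda^{-2}\le1+K_1\theta/\ell,\qquad1-\lambda\le\frac{K_1\theta}{\ell+\theta}=K_1\eta\ell.\tag{12}$$

**Step 2: an extremal vector supported on large quantiles.** Let $z$ be $\gamma$ minus its projection onto $\lambda\mathcal B$. By Moreau's decomposition, $z$ minimizes $\frac12\|z-\gamma\|^2+\lambda\|z\|_\circ$. It satisfies

$$z\ge0,\qquad\|z\|=D,\qquad G:=\langle\gamma,z\rangle=\lambda\|z\|_\circ+D^2.$$

Let $x$ be its lift, and let $i_0$ be the number of nonzero entries of $x$. Reducing a positive entry of $z$ by a small $\tau$ reduces $\|z\|_\circ$ by at least $w_{i_0}\tau$. Optimality therefore forces $\gamma_{b,j}\ge\lambda w_{i_0}$ on the support of $z$.

With $\alpha=\log(p/i_0)$, inequality (11) now gives $H(\alpha)\ge\lambda H(\alpha+\theta)>0$. By (4) and (12), $1+\theta/\alpha\le1+K_1\theta/\ell$, so $\alpha\ge\ell/K_1$. Consequently,

$$\lambda^2w_{i_0}^2\ge\frac{\ell/K_1+\theta}{1+K_1\theta/\ell}=\frac\ell{K_1}=:v_0^2.$$

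Thus the quantiles on the support of $z$, and the weights $w_1,\dots,w_{i_0}$, are all at least $v_0$.

**Step 3: dilation.** We spread $z$ over more groups to reduce its Euclidean norm. This lowers both the quantiles and the weights that it meets, and the two losses nearly cancel.

Let $M=\lceil(k/G)^2\rceil$ and $\chi=2v_0^{-2}\log M$. Since $G\ge k\eta$, we have $M\le2\ell^6$, so $\chi\le1/2$ for large $\ell_0$. For $v\ge v_0$ we then have $\Lambda(v)\ge v^2/2\ge2\log M$. Define

$$S(v)=H(\Lambda(v)-\log M),\qquad\psi(v)=v-S(v),$$

so that $S(Q(u))=Q(Mu)$. By (4), $S(v)^2\ge v^2/2$. The identity $\log M=\int_{S(v)}^vh$ gives $\psi(v)\le(\log M)/S(v)$. Using $h'<1$, we conclude that

$$0\le\psi(v)\le\chi v,\qquad\psi'(v)=1-\frac{h(v)}{h(S(v))}\ge-\frac{\psi(v)}{S(v)}\ge-\chi.\tag{13}$$

Set $z'_{b,j}=z_{b,\lceil j/M\rceil}/M$. No mass is lost, because $j/N_b\le1/M$ on the support of $z$. Hence $\|z'\|=D/\sqrt M\le DG/k$. Define

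$$U=\sum_{i:\,x_i>0}x_i\,\psi(\widetilde\gamma_i),\qquad V=\sum_{i\le i_0}x_{[i]}\,\psi(w_i).$$

By (13), $U\le\chi G$. Monotonicity of $Q$ gives

$$\langle\gamma,z'\rangle\ge G-U\ge G/2.\tag{14}$$

The lift of $z'$ splits each nonzero entry of $x$ into $M$ equal parts. As $H$ is 2-Lipschitz, the average of $w_{M(i-1)+1},\dots,w_{Mi}$ is at most

$$w_{Mi}+2\int_{i-1}^i\log(i/v)\,dv\le S(w_i)+2/i.$$

Since $\|x\|\le D$, it follows that

$$\|z'\|_\circ\le\|z\|_\circ-V+3D.\tag{15}$$

By (13), $\psi(v)+\chi v$ is nondecreasing on $[v_0,\infty)$. The rearrangement inequality and (11) therefore give $U+\chi G\le V+\chi\|z\|_\circ$. Since $\lambda\|z\|_\circ\le G$, this implies $\lambda(U-V)\le\chi(1-\lambda)G$. Using (12),

$$U-\lambda V=(1-\lambda)U+\lambda(U-V)\le2\chi(1-\lambda)G\le K\eta G\log M.$$

Combine this with (14), (15), $D\ge6$ and $\log M\le2\log(1+k/G)$:

$$\langle\gamma,z'\rangle-\lambda\|z'\|_\circ\ge D^2-3D-K\eta G\log M\ge\eta G\Big(\frac k{2G}-2K\log\Big(1+\frac kG\Big)\Big).$$

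The last bracket is bounded below by an absolute constant. By (14), the vector $z^\circ=kz'/\langle\gamma,z'\rangle$ therefore satisfies (10). □

*Proof.* (of Theorem 3.1) Work on $\mathcal E_D\cap\{X\le\mathbb EX+D\}$, which has probability at least $1-Ke^{-cD^2}$.

Let $e$ be the image of $(1+K_2\eta)z^\circ$ under the signed within-class permutation that sends $g^\sharp$ to $g$. If $K_2\eta\le1$, then

$$\|e\|\le4D,\qquad f(\|e\|)\le20D^2,\qquad\langle g,e\rangle\ge k+K_2D^2-4DX.$$

Choose the absolute constant $K_2$ large, and then $\ell_0\ge K_2$. Then $e\in\mathcal F'$. By (8) and (10), condition (a) of Lemma 3.1 holds with a deterministic $a$ satisfying $\lambda a=k+O(D^2)$.

Every $e\in\mathcal T$ has $\widetilde R(e)\le a+2\widetilde R(z^\star)$. Moreover, $\widetilde R(z^\star)\le w_1\|z^\star\|_1$ and $w_1\le2\sqrt{\log p}$. By (8), (9) and invariance,

$$\langle g,e\rangle\le(1+\eta)\lambda\widetilde R(e)+(D+X)\|e\|\le k+8\sqrt n\,\xi+O(D^2+D\|e\|).$$

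This is condition (b), with $\zeta=8\sqrt n\,\xi=8\sigma\xi$ and $t=KD$. Finally, $t\le\sqrt n/20$ because $\eta\le1/\ell_0$. Lemma 3.1 gives the result. □

*Proof.* (of Theorem 3.2) Put $\tau^2=s\log(ep/s)+k^2/p$. By hypothesis, $\tau^2/n$ is as small as we wish. The vector $w$ is the quantile vector of a single class. So, with probability at least $1-Ke^{-c\tau^2}$, the event $\mathcal E_\tau$ occurs and $X=\||g|_\downarrow-w\|\lesssim\tau$.

Let $a=k+K_3\tau^2$, and let $e$ be $aw/\|w\|^2$ arranged with the signs and order of $g$. Then $\Omega_w(e)=a$ and $\langle g,e\rangle\ge a-X\|e\|$. Since $\|w\|^2\gtrsim p$, we have $\|e\|\lesssim\tau$ provided $K_3\tau\le\sqrt p$. Taking $K_3$ large, and then the constant in the hypotheses large, gives $e\in\mathcal F'$. This is condition (a).

For condition (b) we use a standard SLOPE inequality (cf. Bellec et al., 2018). Let $\omega^2=\sum_{i\le s}w_i^2$, which is at most $2\tau^2$ by (5). Fix a set of $s$ indices containing the support of $x^\star$. Given $e$, let $u_1\ge u_2\ge\cdots$ be its magnitudes outside that set. Then

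$$\Omega_w(x^\star+e)\ge\Omega_w(x^\star)-\omega\|e\|+\sum_jw_{s+j}u_j,\qquad\Omega_w(e)\le\omega\|e\|+\sum_jw_ju_j.$$

Also $\sum_j(w_j-w_{s+j})^2\le\sum_j(w_j^2-w_{s+j}^2)\le\omega^2$. Hence every $e\in\mathcal T$ satisfies

$$\langle g,e\rangle\le\Omega_w(e)+X\|e\|\le a+(3\omega+X)\|e\|.$$

Lemma 3.1, with $\zeta=0$ and $t=K\tau$, completes the proof. □

## 4 Conclusion

Replicated covariates do have a price once the residual constraint forces the estimator to fit noise. Under (2), and for signals small in $\ell_1$ norm, the optimal worst-case squared error over symmetric convex penalties has order $\sigma(\sigma-\varepsilon)\eta$. The OWL family contains an optimal penalty: SLOPE, with its level set to the guaranteed fraction of distinct columns.

We have not determined the sharp constant, or whether the signal terms in Theorem 3.1 are necessary. The lower bound also leaves open penalties that are selected using the observed data.

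## Appendix A: Gaussian Quantiles and Comparison

*Proof.* (of Lemma 2.1) For a standard normal $Z$ and $v\ge0$, we have $h(v)=\mathbb E[Z\mid Z>v]>v$ and

$$h'(v)=h(v)(h(v)-v)=1-\operatorname{Var}(Z\mid Z>v)\in(0,1).$$

Since $h(0)=\sqrt{2/\pi}$, we get $H'=1/h(H)\le2$ on $(0,\infty)$, while $H=0$ elsewhere. Next,

$$\frac v{h(v)}=\int_0^\infty e^{-y-y^2/(2v^2)}\,dy$$

increases to 1. Thus $H^2$ is convex and vanishes at 0, and its derivative increases to 2. This gives (4) and the lower bound for large $\alpha$. Finally, the sum in (5) is at most $N\int_0^u2\log(1/v)\,dv$. □

*Proof.* (of Lemma 2.2) The variables $\Lambda(|g_i|)$ are independent standard exponentials. By Rényi's representation, the $j$-th largest of $N$ of them has the law of $\sum_{l=j}^NE_l/l$, with independent standard exponentials $E_l$. Its variance is at most $2/j$, and its mean is within $1/j$ of $\log(N/j)$. As $H$ is 2-Lipschitz, $\mathbb E(g^\sharp_{b,j}-\gamma_{b,j})^2\le12/j$. Summing gives the bound on $\mathbb EX$. The tail bound holds because $X$ is a 1-Lipschitz function of $g$. □

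*Proof.* (of Lemma 2.3) We use the Gaussian min–max theorem (Gordon, 1988; Thrampoulidis et al., 2015). For compact sets $\mathcal T,\mathcal V$ and continuous $F$, put

$$\Phi=\min_{e\in\mathcal T}\max_{v\in\mathcal V}\{v^TBe+F(e,v)\},\qquad\phi=\min_{e\in\mathcal T}\max_{v\in\mathcal V}\{\|e\|\langle g',v\rangle-\|v\|\langle g,e\rangle+F(e,v)\}.$$

Then $\mathbb P(\Phi<\beta)\le2\mathbb P(\phi\le\beta)$ for every $\beta$. If both sets are convex and $F$ is convex–concave, then also $\mathbb P(\Phi>\beta)\le2\mathbb P(\phi\ge\beta)$.

Take $\mathcal V$ to be the Euclidean unit ball and $F=-\langle\nu,v\rangle$. Then

$$\Phi=\min_{e\in\mathcal T}\|Be-\nu\|,\qquad\phi=\min_{e\in\mathcal T}\big(n+f(\|e\|)-\langle g,e\rangle\big)_+.$$

Letting $\beta\downarrow n-k\ge0$ proves the two comparisons.

Let $\mathcal E_t$ be the event that $n/2\le\|g'\|^2\le2n$ and $|\langle g',\nu\rangle|\le tn$. Normal and chi-squared tail bounds give its probability. On this event, projection onto $\nu$ gives $f(\rho)\ge-t\rho$. Expanding the square gives $(n+f(\rho))^2\le n^2+2n(\rho^2+t\rho)$, which implies the upper bound in (6). For $\rho\ge8t$, the same expansion gives $(n+f(\rho))^2\ge n^2+n\rho^2/4$. Hence $f(\rho)\ge\rho^2/(8+2\rho/\sqrt n)$, which implies the last bound. □
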